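# THE PRICE OF OPTIMAL POSTERIOR CONVERGENCE IN SEQUENTIAL CLASSIFICATION ON LATTICES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tatsuoka and Ferguson (2003) found the fastest almost sure rate at which sequentially selected experiments can drive the posterior probability of the true state to one. We study what attaining this rate costs in the exponent of the misclassification probability. Kullback-Leibler numbers are assumed finite, and rules are not told the length of the test. In any finite identifiable model, at most half of the best exponent need be lost. For up-set experiments with one pair of response densities on a finite lattice with at least three states, we determine all attainable combinations of almost sure rates and exponent. On each such lattice, suitable Bernoulli responses show that the factor one half is sharp. On chains with at least three states and Bernoulli responses with unequal error probabilities, the exponents of the halving and Shannon entropy rules can be strictly improved with no loss of almost sure rate.

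KEY WORDS: lattice, cognitive diagnosis, sequential selection of experiment, misclassification exponent, convergence in mean, halving algorithm.

## 1. Introduction: Motivation and Earlier Work.

Consider an adaptive test that is to place a student in one of finitely many knowledge states, ordered by the skills they contain. Such a test can be judged in two ways. One may ask how quickly it becomes certain about a typical student, or how quickly the fraction of misclassified students falls. The second question concerns the few students whose slips and guesses happen to imitate another state. A test that is as efficient as possible for the typical student may collect too little evidence to protect these few.

Tatsuoka and Ferguson (2003), building on Chernoff (1959), answered the first question. They expressed the best almost sure (a.s.) rate of posterior convergence as the value of a linear program, solved the program for lattices, and showed that a class of simple rules attains the value there. Tatsuoka (2014) allowed the response distributions to vary with the experiment. We ask how far the results of 2003 can be strengthened from almost sure convergence to convergence in mean, which is equivalent to the second question.

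The exponent of the misclassification probability has its own literature. Berlekamp (1964) studied it for coding a fixed number of messages with feedback, and Hayashi (2009) found it for two hypotheses. Nitinawarat et al. (2013) found it for nonadaptive designs and gave bounds for adaptive ones. Liu et al. (2015) used it to select items in cognitive diagnosis. When the number of observations is known in advance, Komiyama et al. (2022) describe the best exponent by a limit of optimization problems, and Vijayan (2025) by a Hamilton-Jacobi equation. In ranking and selection it is known that good limiting behavior along typical sample paths need not give the corresponding error exponent (Wu and Zhou (2018), Ariu et al. (2021)). To our knowledge, the best exponent available to the entire class of a.s. optimal rules has not been determined.

Section 2 treats arbitrary finite models and shows that an a.s. optimal rule can retain half the exponent of any other rule. Section 3 contains the main result, an explicit description of the attainable rates on a lattice. It shows that the factor one half cannot be improved. In Section 4 we bound the exponent of the rules proposed by Tatsuoka and Ferguson, and identify models in which other a.s. optimal rules do strictly better. Proofs are collected in the Appendix.

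## 2. Almost Sure Rates and Rates in Mean.

Let $S$ be a finite set of at least two states, with a positive prior $\pi_0$, and let $\mathcal E$ be a finite set of experiments. When $s$ is true, the response to experiment $e$ has density $f(x|e,s)$, whatever has been observed before. Write $K(f,g)=\int f\log(f/g)\,d\mu$ and $K_{e,j}(s)=K(f(\cdot|e,s),f(\cdot|e,j))$. Experiment $e$ *separates* $s$ and $j$ if $K_{e,j}(s)>0$. We assume throughout that all these numbers are finite, and that every two states are separated by some experiment.

A *rule* chooses each experiment from the past, possibly with randomization. It is defined for all stages and is not told when classification will take place. We make no claims about designs tailored to a known test length. The posterior after $n$ stages is $\pi_n$, and $P_s$ and $E_s$ refer to true state $s$.

The *almost sure rate* at $s$ is
$$\alpha(s)=\liminf_{n\to\infty}-\frac1n\log(1-\pi_n(s)).$$
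By Theorems 2.2 and 2.3 of Tatsuoka and Ferguson (2003), every rule satisfies
$$\alpha(s)\le v^*(s)=\max_p\min_{j\ne s}\sum_{e\in\mathcal E}p_eK_{e,j}(s)\qquad P_s\text{-a.s.},\tag{1}$$
where $p$ ranges over probability vectors on $\mathcal E$, and some rule gives equality for all $s$. We call any rule that does so *a.s. optimal*.

**Definition.** *The mean rate of a rule is*
$$\Gamma=\liminf_{n\to\infty}-\frac1n\log\sum_{s\in S}\pi_0(s)E_s\{1-\pi_n(s)\}.\tag{2}$$

The mean rate is also the exponent of the probability that the posterior mode is wrong; see the beginning of the Appendix. Let $\gamma^*$ be the supremum of $\Gamma$ over all rules, and $\gamma^\circ$ its supremum over a.s. optimal rules.

**Theorem 2.1.** *If some rule has mean rate $\Gamma$, then some a.s. optimal rule has mean rate at least $\Gamma/2$. Hence $\gamma^*/2\le\gamma^\circ\le\gamma^*$.*

Dividing the stages evenly between two rules would in general lose a.s. optimality. The rule constructed in the proof uses the proportions in (1) while the evidence grows on schedule. It calls on the other rule only when the evidence falls behind.

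## 3. Attainable Rates on a Lattice.

Now let $S$ be a finite lattice with at least three states, with bottom $\hat0$ and top $\hat1$. The remaining states are called *interior*. Write $\uparrow\! e=\{j:j\ge e\}$. The experiments are $\mathcal E=S\setminus\{\hat0\}$, and the response to $e$ has density $f$ if the true state is in $\uparrow\! e$ and density $g$ otherwise. The numbers $K(f,g)$ and $K(g,f)$ are positive and finite. For Bernoulli responses, $f$ and $g$ have success probabilities $p_u$ and $p_l$, with $0<p_l<p_u<1$.

Let $C_s$ be the set of covers of $s$, that is, the minimal states strictly above $s$. Put $k_s=|C_s|$. Let $\iota_s=1$ if $s\ne\hat0$, and $\iota_{\hat0}=0$. Theorem 3.1 of Tatsuoka and Ferguson (2003) gives
$$\frac1{v^*(s)}=\frac{k_s}{K(g,f)}+\frac{\iota_s}{K(f,g)}.\tag{3}$$

Mean rates depend on the whole Chernoff function
$$\psi(\theta)=-\log\int f^\theta g^{1-\theta}\,d\mu,\qquad 0\le\theta\le1.$$
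This function is continuous and strictly concave. It vanishes at 0 and 1, where its slopes are $K(g,f)$ and $-K(f,g)$. Let $\psi^*$ be its maximum. For $0<\gamma<\psi^*$, define $a=a(\gamma)$ and $b=b(\gamma)$ by
$$\psi(a)=\psi(1-b)=\gamma,\qquad a<1-b.$$
Both are continuous and strictly increasing in $\gamma$, and $a+b$ runs from 0 to 1. Strict concavity gives
$$\gamma<aK(g,f)\qquad\text{and}\qquad\gamma<bK(f,g).\tag{4}$$

**Theorem 3.1.** *Let $S$ be a finite lattice with at least three states. Let $\gamma>0$, and let $\alpha_s\ge0$ for $s\in S$. There is a rule with $\Gamma\ge\gamma$ and with $\alpha(s)\ge\alpha_s$ $P_s$-a.s. for every $s$ if and only if $\gamma<\psi^*$ and, for every $s\in S$,*
$$k_s\,\frac{a}{1-b}+\iota_s\,\frac{b}{1-a}\le1\tag{5}$$
*and*
$$\frac{k_s}{K(g,f)}\max\Big\{\alpha_s,\frac{\gamma}{1-b}\Big\}+\frac{\iota_s}{K(f,g)}\max\Big\{\alpha_s,\frac{\gamma}{1-a}\Big\}\le1.\tag{6}$$

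As $\gamma\to0$, condition (5) disappears and (6) reduces to $\alpha_s\le v^*(s)$. For positive $\gamma$, condition (6) records an additional demand. On typical responses, the log likelihood of the true state must gain $\gamma/(1-b)$ per stage on each cover, and $\gamma/(1-a)$ per stage on the bottom element. An a.s. optimal rule must make all these gains equal to $v^*(s)$. When $a\ne b$, the two demands can conflict.

**Corollary 3.2.** *In the setting of Theorem 3.1, $\gamma^*$ is the largest $\gamma$ that satisfies (5) at every state, and $\gamma^\circ$ is the largest $\gamma\le\gamma^*$ such that*
$$\gamma\le(1-\max\{a,b\})\,v^*(s)\qquad\text{for every interior }s.\tag{7}$$
*Both suprema are attained. In particular,*
$$\gamma^\circ<\tfrac12\min\{K(f,g),K(g,f)\}.\tag{8}$$

The next result shows that Theorem 2.1 is sharp on every one of these lattices. In fact, an arbitrarily small sacrifice of almost sure rate can nearly double the mean rate.

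**Theorem 3.3.** *For every finite lattice with at least three states and every $\epsilon\in(0,1)$, there are Bernoulli responses and a rule such that*
$$\Gamma>2(1-\epsilon)\gamma^\circ\qquad\text{and}\qquad\alpha(s)\ge(1-\epsilon)v^*(s)\quad P_s\text{-a.s. for all }s.$$

**Remarks.**

1. There is no conflict if $\psi(\theta)=\psi(1-\theta)$ for all $\theta$. This holds for normal responses with a common variance, and for Bernoulli responses with $p_l=1-p_u$. Then $a=b$, and (7) follows from (4) and (5). With $D=\max_s(k_s+\iota_s)$,
$$\gamma^\circ=\gamma^*=\psi\big(1/(D+1)\big).$$
For a chain with Bernoulli responses this is $\psi(1/3)$, the zero-rate feedback exponent of the binary symmetric channel in Berlekamp (1964).

2. The sufficiency half of Theorem 3.1 holds on any finite partially ordered set with a bottom element. The lattice property is used only for necessity.

## 4. The Halving and Shannon Entropy Procedures.

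We keep the model of Section 3. Let $m_n(e)$ be the posterior mass of $\uparrow\! e$. A rule in the class $\mathcal U$ of Tatsuoka and Ferguson (2003) selects an experiment maximizing $U(m_n(e))$. Here $U$ is continuous on $[0,1]$ and vanishes at the endpoints. The ratio $U(x)/x$ near 0 and the ratio $U(x)/(1-x)$ near 1 lie between positive constants. As in the proof of their Theorem 4.1, we also require that $U$ increase strictly to its maximum and decrease strictly afterwards. Ties may be broken in any way.

The halving algorithm has $U(x)=\min\{x,1-x\}$. For the Shannon entropy procedure, $U$ is the mutual information between the state and the next response. By their Theorem 4.2, all these rules are a.s. optimal on lattices, so Corollary 3.2 applies to them. They obey a further restriction, because they balance the rivals of the leading state even on atypical responses.

**Theorem 4.1.** *Let $S$ be a finite lattice with at least three states, and let $k$ be the largest number of covers of an interior state. Every rule in $\mathcal U$ has mean rate at most $\gamma_{\mathcal U}$, the unique $\gamma\in(0,\psi^*)$ for which*
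$$ka+b+\max\{a,b\}=1.\tag{9}$$

We do not claim that this bound is attained. It is enough to show that the rules can be improved in familiar models.

**Corollary 4.2.** *Suppose that the responses are Bernoulli, and that either*

(i) *$S$ is a chain with at least three states and $1-p_u\ne p_l$, or*

(ii) *$S$ is the lattice of all subsets of $d\ge2$ attributes and $1-p_u<p_l$.*

*Then $\gamma^\circ>\gamma_{\mathcal U}$. Thus some a.s. optimal rule has a strictly larger mean rate than every rule in $\mathcal U$.*

In cognitive diagnosis, case (ii) describes a test on which a slip is less likely than a correct guess.

## Appendix. Proofs.

Since the Kullback-Leibler numbers are finite, we may take all densities to be positive. Let $\ell_n(j)=\prod_{i\le n}f(X_i|e_i,j)$, and let $y_n$ be the vector with coordinates $y_n(j)=\log\ell_n(j)$. For a given rule, an integral with no indicated measure is taken over histories, with respect to the measure formed from the selection probabilities and the dominating measures. Thus $E_sY=\int Y\ell_n(s)$ when $Y$ depends on the first $n$ stages.

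Let $R_n$ be the integral of the second largest of the numbers $\ell_n(j)$. Put $q_j=\pi_0(j)\ell_n(j)$. The sum in (2) is the integral of $\sum_{i\ne j}q_iq_j/\sum_iq_i$. The error probability of the posterior mode is the integral of $\sum_jq_j-\max_jq_j$. Both lie between positive constant multiples of $R_n$, so
$$\Gamma=\liminf_{n\to\infty}-n^{-1}\log R_n.$$

Given weights $w_{ij}\in(0,1]$ for $i\ne j$, and $y\in\mathbb R^S$, call $i$ a *leader* of $y$ if $y(i)=\max y$. Define
$$\phi(y)=\max_{j\ne i}\{(1-w_{ij})y(i)+w_{ij}y(j)\},\qquad i\text{ a leader of }y.\tag{10}$$
If there are several leaders, each gives the value $\max y$. Hence $\phi$ is continuous and piecewise linear, and it lies between the two largest coordinates of $y$. Its gradients are probability vectors, so
$$\phi(y+u)\le\phi(y)+\max u.\tag{11}$$

The first proposition combines a good mean rate with prescribed limiting proportions. The idea of abandoning an efficient rule when the data look atypical is familiar from bandit problems (Bubeck and Slivkins (2012)).

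**Proposition 1.** *Let $\gamma>0$, and assume the following.*

(i) *There are a sequence $h(r)=o(r)$ and rules $G_y$, measurable in $y\in\mathbb R^S$, such that under $G_y$,*
$$\int\exp\phi(y+y_r)\le\exp\{\phi(y)-\gamma r+h(r)\}\qquad\text{for all }r\ge0.$$

(ii) *For each $s$ there is a probability vector $p(s)$ on $\mathcal E$ such that $d_{sj}=\sum_ep_e(s)K_{e,j}(s)\ge\gamma/w_{sj}$ for all $j\ne s$.*

*Then some rule has $\Gamma\ge\gamma$ and $\alpha(s)=\min_{j\ne s}d_{sj}$ $P_s$-a.s. for every $s$.*

**Proof.** If $s$ is true and experiments are drawn independently from $p(s)$, then $(y_r(s)-y_r(j))/r\to d_{sj}$ a.s. By Egorov's theorem we may enlarge $h$, keeping $h(r)=o(r)$, so that for each $s$, under this sampling,
$$P_s\{y_r(s)-y_r(j)\ge d_{sj}r-h(r)\text{ for all }r\text{ and all }j\ne s\}\ge1/2.\tag{12}$$
We may also take $h$ nonnegative, nondecreasing and unbounded. Choose $n_0$ so that $\gamma n>3h(n)$ for $n\ge n_0$. Put
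$$M_n(i)=\min_{j\ne i}w_{ij}\{y_n(i)-y_n(j)\}.$$
If $M_n(i)>0$, then $i$ is the leader. For any leader $i$ we have $\phi(y_n)=y_n(i)-M_n(i)$.

The rule alternates between two kinds of period, starting with a search at stage 0.

- A *search* begun at stage $t$ applies $G_{y_t}$ to the subsequent observations. It ends at the first stage $n>t$, $n\ge n_0$, at which some $i$ has $M_n(i)\ge\gamma n-2h(n)$. A confirmation of $i$ then begins.
- A *confirmation* of $i$ draws experiments independently from $p(i)$. It ends at the first stage $n$ at which $M_n(i)<\gamma n-3h(n)$. A new search then begins.

Stage $n$ is assigned to the period that selects $e_{n+1}$.

We first bound the mean rate. Let $A_n$ be the set of histories for which stage $n$ belongs to a confirmation. Since $\int\max_j\ell_n(j)\le|S|$,
$$\int_{A_n}\exp\phi(y_n)\le|S|\exp\{-\gamma n+3h(n)\}.$$
A history at which a search begins at stage $t\ge1$ extends a member of $A_{t-1}$. By (11), the integral of $\exp\phi(y_t)$ over these histories is at most $|S|^2\exp\{-\gamma(t-1)+3h(t)\}$. The same bound holds for $t=0$. By (i), the histories for which this search is still in force at stage $n$ contribute at most $|S|^2\exp\{-\gamma(n-1)+4h(n)\}$ to $\int\exp\phi(y_n)$. Summing over $t\le n$ gives
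$$R_n\le\int\exp\phi(y_n)\le\exp\{-\gamma n+o(n)\}.$$

Now let $s$ be true. If stage $n$ belongs to a confirmation of $i\ne s$, then $\ell_n(i)/\ell_n(s)\ge\exp\{\gamma n-3h(n)\}$. This ratio has mean one. By Markov's inequality and the Borel-Cantelli lemma, there are a.s. only finitely many such stages.

If a search begun at $t$ is still in force at a stage $n>\max\{t,n_0\}$, then $\phi(y_n)-y_n(s)>-\gamma n+2h(n)$. By (i) and Markov's inequality, the conditional probability of this, given the first $t$ stages, is at most
$$\exp\{\phi(y_t)-y_t(s)+\gamma t-h(n)\}.$$
This tends to zero, so every search ends a.s.

Finally, suppose that a confirmation of $s$ begins at $t$. By (12) and (ii), with conditional probability at least $1/2$ we have, for all $r$,
$$M_{t+r}(s)\ge\gamma t-2h(t)+\gamma r-h(r)\ge\gamma(t+r)-3h(t+r),$$
and the confirmation never ends. Thus a.s. there is a last period, and it is a confirmation of $s$. The strong law gives the stated value of $\alpha(s)$. ∎

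**Proof of Theorem 2.1.** We may assume $\Gamma>0$. By Markov's inequality and the Borel-Cantelli lemma, the given rule has $\alpha(s)\ge\Gamma$ a.s. Hence $\Gamma\le v^*(s)$ for all $s$.

Apply Proposition 1 with $\gamma=\Gamma/2$ and all $w_{ij}=1/2$. The maximizers in (1) satisfy (ii). The function $\phi$ is now the average of the two largest coordinates, so it is subadditive. Let $G_y$ be the given rule, for every $y$. The Cauchy-Schwarz inequality gives
$$\int\exp\phi(y+y_r)\le\exp\{\phi(y)\}\,(|S|R_r)^{1/2}\le\exp\{\phi(y)-\gamma r+o(r)\},$$
which is (i). ∎

From here on the model is that of Section 3. Theorem 3.1 requires two more propositions. The first shows that (5) makes $\phi$ a stationary supersolution of a Hamilton-Jacobi equation of the kind studied by Vijayan (2025). No theory of such equations is needed.

**Proposition 2.** *Let $0<\gamma<\psi^*$, and suppose (5) holds at every state. In (10), take $w_{ij}=1-b$ if $j>i$ and $w_{ij}=1-a$ otherwise. Suppose that $y,\beta\in\mathbb R^S$ satisfy*
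$$\phi(y+u)\ge\phi(y)+\beta\cdot u-o(|u|)\qquad\text{as }u\to0.\tag{13}$$
*Then $\beta$ is a probability vector, and $a\le\beta(\uparrow\! e)\le1-b$ for some $e\in\mathcal E$.*

**Proof.** By (11) and (13), $\beta\cdot u\le\max u$ for every $u$. So $\beta$ is a probability vector. Suppose that no experiment has the stated property.

First let $y$ have a unique leader $i$. Near $y$, the function $\phi$ is the maximum of the linear forms in (10), and $\beta$ is a convex combination of their gradients. Thus $\beta(j)=w_{ij}\sigma(j)$ for $j\ne i$, where $\sigma$ is a probability vector on $S\setminus\{i\}$. For $c\in C_i$,
$$\beta(\uparrow\! c)=(1-b)\,\sigma(\uparrow\! c)\le1-b.$$
Our supposition therefore gives $\sigma(\uparrow\! c)<a/(1-b)$. If $i\ne\hat0$, then
$$\beta(\uparrow\! i)=1-(1-a)\,\sigma(S\setminus\uparrow\! i)\ge a,$$
and the supposition gives $\sigma(S\setminus\uparrow\! i)<b/(1-a)$. The sets $\uparrow\! c$ and $S\setminus\uparrow\! i$ together contain every state other than $i$. Adding the inequalities contradicts (5).

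Now let $y$ have several leaders, so that $\phi(y)=\max y$. Choose $s$ maximal among the states with $\beta(\uparrow\! s)>1-b$; the bottom element is one such state. Then $\beta(S\setminus\uparrow\! s)<b$. By maximality and the supposition, $\beta(\uparrow\! c)<a$ for all $c\in C_s$. Put $u(s)=0$ and $u(j)=-1/w_{sj}$ for $j\ne s$. Then
$$\beta\cdot u>-k_s\frac a{1-b}-\iota_s\frac b{1-a}\ge-1.$$
On the other hand, $\phi(y+\delta u)\le\phi(y)-\delta$ for small $\delta>0$. If $s$ is a leader of $y$, it remains one, and (10) gives equality. If it is not, then $\max y$ falls by at least $\delta$, since $u(j)\le-1$ for $j\ne s$. This contradicts (13). ∎

For the lower bounds on error, fix a state $s$ and a level $\eta\in(0,\psi^*)$, and evaluate $a$ and $b$ at $\eta$. Let $J$ consist of the covers of $s$, together with $\hat0$ if $s\ne\hat0$.

*Each experiment separates $s$ from at most one member of $J$.* Indeed, an experiment $e\le s$ separates $s$ from no cover. An experiment $e\not\le s$ does not separate $s$ from $\hat0$. As Tatsuoka and Ferguson observed, it cannot lie below two covers, since their meet is $s$.

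All experiments separating $s$ from a given $j\in J$ have the same density $g_j$ under $s$ and the same density $f_j$ under $j$. Put
$$(f_j,g_j,z_j,w_j)=\begin{cases}(f,\,g,\,a,\,1-b)&\text{if }j\in C_s,\\(g,\,f,\,b,\,1-a)&\text{if }j=\hat0.\end{cases}$$
Then $z_j<w_j$ are the two solutions of $\int f_j^\theta g_j^{1-\theta}d\mu=\exp(-\eta)$. Their difference is $\kappa=1-a-b$ for every $j$. For positive $\xi$ and $\zeta$, let
$$F_j(\xi,\zeta)=\min\{\xi^{1-w_j}\zeta^{w_j},\ \xi^{1-z_j}\zeta^{z_j}\},\qquad\Phi_n(j)=F_j(\ell_n(s),\ell_n(j)).$$
The first term attains the minimum when $\xi\ge\zeta$, and the second when $\xi\le\zeta$.

**Proposition 3.** *If a rule has $\Gamma>\eta$, then $\sum_n\exp(\eta n)\int\Phi_n(j)<\infty$ for every $j\in J$.*

**Proof.** Drop the subscript from $F$, $w$ and $z$. For all positive $\xi$ and $\zeta$,
$$F(\xi,\zeta)\ge\xi^{1-w}\zeta^w-\zeta\qquad\text{and}\qquad F(\xi,\zeta)\ge\xi^{1-z}\zeta^z-\xi.$$
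In each inequality, either the product on the right equals $F$ or the right side is nonpositive. Apply them at $(\xi g_j,\zeta f_j)$ and integrate, using the first if $\xi\ge\zeta$ and the second otherwise. This gives
$$\int F(\xi g_j,\zeta f_j)\,d\mu\ge\exp(-\eta)F(\xi,\zeta)-\min\{\xi,\zeta\}.\tag{14}$$
Let
$$I_r=\int F(\xi g_j^{\otimes r},\zeta f_j^{\otimes r})\,d\mu^r,\qquad B_r(\xi,\zeta)=\int\min\{\xi g_j^{\otimes r},\zeta f_j^{\otimes r}\}\,d\mu^r.$$
By (14), $I_r\le\exp(\eta)(I_{r+1}+B_r)$. For $z<\theta<w$ we have $F(\xi,\zeta)\le\xi^{1-\theta}\zeta^\theta$ and $\int f_j^\theta g_j^{1-\theta}d\mu<\exp(-\eta)$. Hence $\exp(\eta r)I_r\to0$, and iteration yields
$$F(\xi,\zeta)\le\sum_{r\ge0}\exp\{\eta(r+1)\}B_r(\xi,\zeta).\tag{15}$$

Given the first $n$ stages, the next $r$ stages under either $s$ or $j$ can be simulated from $r$ independent observations with density $g_j$ or $f_j$, respectively. The simulation need not know which state holds, since nonseparating experiments have the same law under both. Applying a Markov kernel to two finite measures cannot decrease the total mass of their minimum. Therefore
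$$\int B_r(\ell_n(s),\ell_n(j))\le\int\min\{\ell_{n+r}(s),\ell_{n+r}(j)\}\le R_{n+r}.$$
With (15), this gives
$$\exp(\eta n)\int\Phi_n(j)\le\sum_{m\ge n}\exp\{\eta(m+1)\}R_m.$$
The right side decreases geometrically when $\Gamma>\eta$. ∎

We also need a change of measure. Write $\rho_n(i)=\ell_n(i)/\ell_n(s)$ and
$$\Lambda_n=\ell_n(s)\prod_{j\in J}\rho_n(j)^{z_j}.$$
Under the law $Q$, an experiment separating $s$ from $j\in J$ has response density $\exp(\eta)f_j^{z_j}g_j^{1-z_j}$. Every other experiment has its response density under $s$. On histories of length $n$, the density of $Q$ is $\Lambda_n\exp(\eta N_n)$, where $N_n\le n$ counts experiments of the first kind. Proposition 3 therefore shows that
$$\Gamma>\eta\quad\text{implies}\quad\sum_nE_Q\{\Phi_n(j)/\Lambda_n\}<\infty\quad\text{for all }j\in J.\tag{16}$$
Also, $\rho_n(j)^\kappa$ is a $Q$-martingale with mean one, because $z_j+\kappa=w_j$.

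Under $Q$ the rivals of $s$ fall behind unusually slowly, and Proposition 3 accounts for the later recovery of one of them. This division into two phases follows the idea of Berlekamp's (1964) bound for three messages.

**Proof of Theorem 3.1.** *Necessity of (5).* If $|J|=1$, then (5) holds for every $\gamma<\psi^*$. Suppose $|J|\ge2$, as is the case for every interior $s$. As the level runs through $(0,\psi^*)$, the left side of (5) increases continuously from 0 to $|J|$. Let $\eta$ be the level at which it equals one. The numbers $\sigma_j=z_j/w_j$, $j\in J$, then sum to one.

We have $\Phi_n(j)=\ell_n(s)\rho_n(j)^{w_j}/\max\{1,\rho_n(j)^\kappa\}$. Two applications of the inequality of arithmetic and geometric means give
$$\sum_{j\in J}\sigma_j\frac{\Phi_n(j)}{\Lambda_n}\ \ge\ \prod_{j\in J}\max\{1,\rho_n(j)^\kappa\}^{-\sigma_j}\ \ge\ \frac1{1+\sum_{j\in J}\sigma_j\rho_n(j)^\kappa}.$$
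By Jensen's inequality, the right side has $Q$-expectation at least $1/2$ for every $n$. So (16) forces $\Gamma\le\eta$. Since an interior state exists, this proves both $\gamma<\psi^*$ and (5).

*Necessity of (6).* Let $0<\eta<\gamma$ and $j\in J$. By Proposition 3,
$$\exp(\eta n)\min\{\rho_n(j)^{w_j},\rho_n(j)^{z_j}\}\to0\qquad P_s\text{-a.s.}$$
Hence $-\log\rho_n(j)\ge\eta n/w_j$ eventually. Let $\eta$ increase to $\gamma$ along a sequence. Using also $\pi_n(s)\to1$ and $\alpha(s)\ge\alpha_s$, we obtain
$$\liminf_{n\to\infty}-n^{-1}\log\rho_n(j)\ge\max\{\alpha_s,\gamma/w_j\}\qquad P_s\text{-a.s.},$$
with $w_j$ now evaluated at $\gamma$. Let $n_j$ count the first $n$ experiments that separate $s$ from $j$. By the strong law, $-\log\rho_n(j)=n_jK(g_j,f_j)+o(n)$ a.s. Since $\sum_{j\in J}n_j\le n$, (6) follows.

*Sufficiency.* We verify the hypotheses of Proposition 1, with the weights of Proposition 2. By (6), there is a probability vector $p(s)$ with
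$$p_c(s)K(g,f)\ge\max\Big\{\alpha_s,\frac\gamma{1-b}\Big\}\quad(c\in C_s),\qquad p_s(s)K(f,g)\ge\max\Big\{\alpha_s,\frac\gamma{1-a}\Big\}\quad(s\ne\hat0).$$
A state $j>s$ is separated from $s$ by some cover of $s$. Any other state $j\ne s$ is separated from $s$ by experiment $s$. Thus $d_{sj}\ge\max\{\alpha_s,\gamma/w_{sj}\}$, which gives (ii) and the required almost sure rates.

For (i) we use infimal convolution, a standard way to obtain a control from a nonsmooth potential (see Clarke et al. (1997)). Put $\tau_r=\sqrt{r+1}$ and
$$\phi_r(y)=\min_{\bar y}\Big\{\phi(\bar y)+\frac{|y-\bar y|^2}{2\tau_r}\Big\},$$
where the norm is Euclidean. By (11), $\phi$ has Lipschitz constant at most one. Hence the minimum exists,
$$\phi-\tau_r/2\le\phi_r\le\phi,\qquad\text{and}\qquad\phi_{r+1}\le\phi_r.\tag{17}$$
Adding a constant to all coordinates of $y$ adds that constant to $\phi_r(y)$.

Let $\bar y$ be a minimizer and put $\beta=(y-\bar y)/\tau_r$. Minimality gives $\phi(\bar y+u)\ge\phi(\bar y)+\beta\cdot u-|u|^2/(2\tau_r)$. By Proposition 2 there is an experiment $e$ with $m=\beta(\uparrow\! e)\in[a,1-b]$, and so $\psi(m)\ge\gamma$. Using $\bar y$ and $\bar y+u$ as trial points, we also have
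$$\phi_r(y+u)\le\phi_r(y)+\min\Big\{\beta\cdot u+\frac{|u|^2}{2\tau_r},\ \max u\Big\}.$$
Let $L=\log(f/g)$. A response to $e$ changes $y$ to a vector $y'$ by adding $\log g$ to every coordinate and a further $L$ to those in $\uparrow\! e$. Therefore
$$\exp\{\phi_{r+1}(y')-\phi_r(y)\}\le\min\Big\{f^mg^{1-m}\exp\frac{|S|L^2}{2\tau_r},\ \max\{f,g\}\Big\}.$$
The integral of the right side is at most $\exp(-\gamma)+\delta_r$, where
$$\delta_r=\int\max\{f,g\}\,\min\Big\{1,\ \exp\frac{|S|L^2}{2\tau_r}-1\Big\}\,d\mu.$$
By dominated convergence, $\delta_r\to0$.

After $r$ observations, let $G_y$ choose the experiment that minimizes the integral of $\exp\phi_{r+1}(y+y_{r+1})$ over the next response, breaking ties in a fixed order. This choice is measurable. Iterating the preceding bound and using (17),
$$\int\exp\phi(y+y_r)\le\exp\{\phi(y)+\tau_r/2\}\prod_{i<r}\{\exp(-\gamma)+\delta_i\}=\exp\{\phi(y)-\gamma r+o(r)\}.$$
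The term $o(r)$ does not depend on $y$, so (i) holds. ∎

**Proof of Corollary 3.2.** By (4), condition (5) implies (6) whenever $\alpha_s\le\gamma$. This gives the description of $\gamma^*$.

Now take $\alpha_s=v^*(s)$. In view of (3), condition (6) says that $\gamma\le(1-b)v^*(s)$ if $k_s>0$, and that $\gamma\le(1-a)v^*(s)$ if $s\ne\hat0$. At an interior state this is (7). At $\hat0$ and $\hat1$ it follows from (4) and (5), because
$$\frac\gamma{1-b}<\frac{aK(g,f)}{1-b}\le v^*(\hat0)\qquad\text{and}\qquad\frac\gamma{1-a}<\frac{bK(f,g)}{1-a}\le v^*(\hat1).$$
The largest admissible values of $\gamma$ exist by continuity, and Theorem 3.1 supplies rules attaining them.

Finally, $v^*(s)<K(f,g)$ at an interior state. So (7) and (4) give $\gamma<(1-b)K(f,g)<K(f,g)-\gamma$. The same argument applies with $a$ and $K(g,f)$, proving (8). ∎

**Proof of Theorem 3.3.** Put $x=1-\epsilon$. Choose $M$ so large that $x<M/(M+1)$ and
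$$\frac{x\max_sk_s}{M(1-x)}+\frac{x}{1-x/M}<1.\tag{18}$$
Take $p_l=\exp(-t)$ and $1-p_u=\exp(-Mt)$, with $t$ large. Then
$$\exp\{-\psi(\theta)\}=p_u^\theta\exp\{-t(1-\theta)\}+(1-p_l)^{1-\theta}\exp(-Mt\theta).$$
Thus $\psi(\theta)/t\to\min\{M\theta,1-\theta\}$ uniformly as $t\to\infty$. For $\gamma=xt$, it follows that $\gamma<\psi^*$ eventually, that $a\to x/M$, and that $b\to x$. By (18), condition (5) holds at every state for large $t$.

Take $\alpha_{\hat0}=v^*(\hat0)$, and $\alpha_s=\gamma$ for $s\ne\hat0$. The proof of Corollary 3.2 shows that (6) holds, so some rule has these rates. Now $K(f,g)\le\log(p_u/p_l)\le t$. Hence $\alpha_s\ge xK(f,g)\ge xv^*(s)$ for $s\ne\hat0$. By (8), $\gamma^\circ<t/2$, so $\Gamma\ge xt>2x\gamma^\circ$. ∎

**Proof of Theorem 4.1.** The left side of (9) increases continuously and strictly from 0 to a limit greater than one, so $\gamma_{\mathcal U}$ is well defined. Choose an interior $s$ with $k$ covers and put $\eta=\gamma_{\mathcal U}$. We follow a rule in $\mathcal U$ under the law $Q$. All statements hold $Q$-a.s., and implied constants may depend on the sample path.

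Let $D_e$ be the set of states that $e$ separates from $s$. Let $W_n(e)$ be the likelihood ratio of a member of $D_e$ to $s$, computed from the responses to $e$ alone. Then
$$\rho_n(i)=\prod_{e:\,i\in D_e}W_n(e).$$
The successive increments of $\log W_n(e)$ are independent and identically distributed, with negative mean. This follows from Jensen's inequality, since either the one-step ratio or its $\kappa$th power has $Q$-mean one. Hence each $W_n(e)$ is bounded. It tends to zero if $e$ is used infinitely often, and otherwise it is eventually a positive constant.

It follows that $\pi_n$ has a limit with positive mass at $s$, and that $U(m_n(e))\to0$ for every $e$ used infinitely often. If the limit gave mass to another state, an experiment separating that state from $s$ would have a positive limiting value of $U$. This contradicts the selection rule. So $\pi_n(s)\to1$, and $\rho_n(i)\to0$ for all $i\ne s$.

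For $\hat0<e<s$ we have $m_n(e)>m_n(s)\to1$, so $e$ is used only finitely often. Therefore $\rho_n(\hat0)$ is eventually a constant multiple of $W_n(s)$, and experiment $s$ is used infinitely often.

For large $n$, the value $U(m_n(e))$ lies between positive constant multiples of $\sum_{i\in D_e}\rho_n(i)$. Each member of $J$ belongs to some $D_e$. Writing $\rho_n^*=\max_{j\in J}\rho_n(j)$, we conclude that the selected experiment satisfies
$$\rho_n^*=O\Big(\sum_{i\in D_{e_{n+1}}}\rho_n(i)\Big).\tag{19}$$

We claim that for each $j\in J$, $\rho_n^*=O(\rho_n(j))$ along some infinite sequence of stages. Every $i\in D_s$ has $\rho_n(i)=O(W_n(s))=O(\rho_n(\hat0))$. So (19), applied when $s$ is selected, proves the claim for $j=\hat0$.

For $c\in C_s$, some $e$ with $e\le c$ and $e\not\le s$ is used infinitely often, since $\rho_n(c)\to0$. Let $i\in D_e=\uparrow\! e$. If $i\ge s$, then $i\ge e\vee s=c$. Every experiment separating $c$ from $s$ then separates $i$ from $s$, so $\rho_n(i)=O(\rho_n(c))$. If $i\not\ge s$, then $\rho_n(i)=O(W_n(e)W_n(s))=o(\rho_n^*)$. So (19), applied when $e$ is selected, proves the claim for $j=c$.

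By (9), $\sum_{i\in J}z_i=ka+b=\min_{j\in J}w_j$. Choose $j$ attaining this minimum. For large $n$,
$$\frac{\Phi_n(j)}{\Lambda_n}=\frac{\rho_n(j)^{w_j}}{\prod_{i\in J}\rho_n(i)^{z_i}}\ge\Big(\frac{\rho_n(j)}{\rho_n^*}\Big)^{w_j}.$$
By the claim, this does not tend to zero. The series in (16) therefore diverges, and $\Gamma\le\eta$. ∎

**Proof of Corollary 4.2.** Put $L_1=\log(p_u/p_l)$ and $L_0=\log\{(1-p_l)/(1-p_u)\}$. The difference $L_0-L_1$ has the sign of $p_l-(1-p_u)$. For $0<x<1/2$, direct calculation gives
$$\exp\{-\psi(\tfrac12+x)\}-\exp\{-\psi(\tfrac12-x)\}=(p_u-p_l)\Big\{\frac{\sinh(xL_1)}{\sinh(L_1/2)}-\frac{\sinh(xL_0)}{\sinh(L_0/2)}\Big\}.$$
The ratio $\sinh(xL)/\sinh(L/2)$ is strictly decreasing in $L>0$, because $t\coth t$ is strictly increasing for $t>0$. Thus $1-p_u<p_l$ implies $\psi(\theta)>\psi(1-\theta)$ for $0<\theta<1/2$. In that case $a<b$ at every level: otherwise $b<1/2$ and $\psi(b)>\psi(1-b)=\gamma$, which is impossible when $b\le a$. Likewise, $1-p_u>p_l$ implies $a>b$.

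Now evaluate at $\gamma=\gamma_{\mathcal U}$. Since $a\ne b$, at every interior state
$$k_s\frac a{1-b}+\frac b{1-a}<\frac{ka+b}{1-\max\{a,b\}}=1.$$
By (3) and (4), we also have $\gamma/v^*(s)<ka+b=1-\max\{a,b\}$. So (5) and (7) are strict at interior states.

Because $a+b<1$, condition (5) is strict at $\hat1$, and also at the bottom of a chain. In case (ii), $k=d-1$ and $a<b$, so $da+b<(d-1)a+2b=1$. Hence (5) is strict at $\hat0$ there as well. By continuity, (5) and (7) hold for some $\gamma>\gamma_{\mathcal U}$, and Corollary 3.2 completes the proof. ∎
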